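# Adversarially Robust Learning Below the VC Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of VC dimension $d$ can be learned robustly, against any perturbation set, from $O(d/\varepsilon)$ examples in the realizable setting and $O(d/\varepsilon^2)$ in the agnostic setting. We improve both bounds. First, $d$ can be replaced, with no logarithmic loss, by a *one-sided dimension*. This dimension is at most $d$, is at most the VC dimension $V$ of the robust loss class, and can be finite when both are infinite. Second, a new learner brings the agnostic sample complexity down to
$$O\left(\frac{r}{\varepsilon^2}+\min\left\{\frac{d}{\varepsilon^2},\ \frac{\sqrt{dV}}{\varepsilon}\log^2\frac V\varepsilon\right\}\right),$$
where $r\le d$ is the robust shattering dimension. Third, apart from the logarithmic factor, this bound is optimal for all $r\le d\le V$ and all $\varepsilon$ below a universal constant.

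## 1 Introduction

In adversarially robust learning, a test instance $x$ may be replaced by any point of a known set $\mathcal U(x)$. From i.i.d. examples, the learner must find a predictor whose robust risk
$$\mathrm R_{\mathcal U}(h;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\left[\exists z\in\mathcal U(x):h(z)\ne y\right]$$
is within $\varepsilon$ of the best in a class $\mathcal H$, with probability $1-\delta$. Throughout, $\Lambda=\ln(1/\delta)$.

The main theorem in the thesis of Montasser (2023, Theorems 3.4 and 3.6), from joint work with Hanneke and Srebro, says that this is possible whenever $d=\mathrm{vc}(\mathcal H)$ is finite. Its sample complexity can be exponential in $d$. Montasser (2026) and Hanneke and Shaeiri (2026) reduced the realizable bound to $O((d+\Lambda)/\varepsilon)$. The latter also proved the agnostic bound $O((d+\Lambda)/\varepsilon^2)$, with a first-order refinement.

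These rates are optimal for the worst perturbation set, but they ignore how $\mathcal U$ interacts with $\mathcal H$. For a given pair $(\mathcal H,\mathcal U)$, the agnostic lower bound of Montasser (2023, Theorem 3.11) is $\Omega((r+\Lambda)/\varepsilon^2)$, and the robust shattering dimension $r$ can be far smaller than $d$. We therefore ask:

*How far below the VC rate can a robust learner go, and at which accuracies?*

**Main Results.** Let $V$ be the VC dimension of the robust loss class. Let $m_0$ and $m_{\mathrm p}$ be the realizable sample complexities, at constant error, of unrestricted and of proper learners.

- In Section 3 we introduce the one-sided dimension $g\le\min\{d,V\}$. Theorem 1 proves the realizable, agnostic and first-order bounds with $g$ in place of $d$. For every $(\mathcal H,\mathcal U)$, voting over a worst-case robust ERM needs $\Omega(g/\varepsilon)$ examples.
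- In Section 4 we give a learner whose $1/\varepsilon^2$ term depends on the class only through $r$. The other term is governed by the geometric mean $\sqrt{m_0m_{\mathrm p}}$ (Theorem 2).
- In Section 5 we show that the geometric mean is necessary (Theorem 3).

Together, the upper bounds give, for every $\mathcal H$ and $\mathcal U$ and all $\varepsilon,\delta\in(0,1/2)$,
$$\mathcal M^{\rm re}_{\varepsilon,\delta}=O\left(\frac{g+\Lambda}{\varepsilon}\right),\qquad
\mathcal M^{\rm ag}_{\varepsilon,\delta}=O\left(\frac{r+\Lambda}{\varepsilon^2}+\min\left\{\frac g{\varepsilon^2},\ \frac{\sqrt{m_0m_{\mathrm p}}}{\varepsilon}\log^2\frac{m_{\mathrm p}}\varepsilon\right\}\right).\tag{1}$$
Since $g\le d$, $m_0=O(d)$ and $m_{\mathrm p}=O(V)$, this implies the bound in the abstract.

The bounds (1) are never worse than the VC rates, and the gain can be polynomial. For the classes of Theorem 3 with $r=1$ and $V=O(d)$, at $\varepsilon=1/d$ and constant $\delta$, we need $O(d^2\log^2d)$ examples. The bound of Hanneke and Shaeiri, and the other robust learning bounds recalled next, give $d^3$ up to logarithmic factors.

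**Related Work.** Uniform convergence gives the agnostic bound $O((V+\Lambda)/\varepsilon^2)$ (Cullina, Bhagoji, and Mittal, 2018). The global one-inclusion graph dimension $\mathfrak D$ gives $\tilde O(\mathfrak D/\varepsilon^2)$ in the agnostic setting and $\tilde\Theta(\mathfrak D/\varepsilon)$ in the realizable setting (Montasser, 2023, Theorems 4.6 and 4.4). Relative to this last result, our realizable bound gains at most logarithmic factors, though it needs only a black-box robust ERM.

Both of our learners build on the binomial bagging of Hanneke and Shaeiri (2026). Theorem 1 is a new analysis of their algorithm, while Theorem 2 needs a different aggregation rule. Our tools for partial concept classes come from Alon, Hanneke, Holzman, and Moran (2021), Alon, Hanneke, Moran, and Waknine (2026), and Zou (2026).

Theorem 2 was motivated by multiclass learning. There, up to logarithmic factors, the Natarajan dimension controls the $1/\varepsilon^2$ term and the realizable complexity enters only at order $1/\varepsilon$ (Cohen et al., 2025; Pabbaraju, 2026). Theorem 3 shows that the direct analogue, $\tilde O(r/\varepsilon^2+m_0/\varepsilon)$, is false for robust learning.

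## 2 Background and Problem Setup

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ and all the sets $\mathcal U(x)\subseteq\mathcal X$ be nonempty. We make the usual measurability assumptions. Learners are deterministic, and $C$ denotes a universal constant whose value may change between occurrences.

For an example $e=(x,y)$, let $\ell(h,e)=\sup_{z\in\mathcal U(x)}1[h(z)\ne y]$. We call $h$ *robustly correct* on $e$ if $\ell(h,e)=0$. Write $\mathsf{OPT}=\inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h;\mathcal D)$, and call $\mathcal D$ *realizable* if some $h\in\mathcal H$ has zero robust risk. The sample complexity $\mathcal M^{\rm ag}_{\varepsilon,\delta}$ is the least sample size with which some learner attains robust risk at most $\mathsf{OPT}+\varepsilon$, with probability at least $1-\delta$, for every $\mathcal D$. Restricting to realizable $\mathcal D$ defines $\mathcal M^{\rm re}_{\varepsilon,\delta}$.

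Two examples *conflict* if their labels are opposite and their perturbation sets intersect. No predictor is robustly correct on both. We use the following parameters.

- The *robust shattering dimension* $r=\dim_{\mathcal U}(\mathcal H)$ is the largest number of conflicting pairs such that, for every choice of one example from each pair, some $h\in\mathcal H$ is robustly correct on all the chosen examples.
- $V$ is the VC dimension of $\{\ell(h,\cdot):h\in\mathcal H\}$.
- $m_0$ is the least $m\ge1$ such that some learner, given $m$ examples, has expected robust risk at most $1/3$ on every realizable distribution. Requiring outputs in $\mathcal H$ defines $m_{\mathrm p}$.

Any of these may be infinite. Uniform convergence gives $m_0\le m_{\mathrm p}=O(V+1)$. We also have
$$r\le 3m_0.\tag{2}$$
To see this, take $k$ shattered pairs, choose one example from each at random, and let $\mathcal D$ be uniform on the choices. On a pair that was not sampled, any learner errs with probability at least $1/2$. Hence $\frac12(1-m_0/k)\le\frac13$.

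### 2.1 From Leave-One-Out Scores to Predictors

A *score rule* maps each multiset $S$ of fewer than $2n$ examples to a function $F_S:\mathcal X\to[-1,1]$ with finitely many values. The loss of a score $F$ on $e=(x,y)$ is
$$a(F,e)=\max_{z\in\mathcal U(x)}\frac{1-yF(z)}2 .$$

> **Algorithm 1.** The input is a score rule and examples $e_1,\dots,e_{3n}$. Write $S_t=\{e_1,\dots,e_t\}$.
> 1. Set $\bar F=\frac1n\sum_{t=n}^{2n-1}F_{S_t}$.
> 2. For $\theta\in[-1,1)$, let $h_\theta(z)=+1$ if $\bar F(z)>\theta$, and $h_\theta(z)=-1$ otherwise.
> 3. Output an $h_\theta$ with the fewest robust errors on $e_{2n+1},\dots,e_{3n}$.

For a sample $T=(e_1,\dots,e_t)$, let $T_{-i}$ omit the $i$th example, and put
$$a_i=a(F_{T_{-i}},e_i),\qquad L(T)=\min_{h\in\mathcal H}\sum_{i\le t}\ell(h,e_i).$$
Algorithm 1 and the next lemma are an abstract form of the argument of Hanneke and Shaeiri (2026). That argument draws on Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy (2023) and on Mathiasen, Qian, and Zhivotovskiy (2026). Appendix A contains a proof.

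**Lemma 1.** *Let $k,B\ge0$. Suppose that for every sample $T$ of size $t\in(n,2n]$ and every $I\subseteq[t]$,*
$$\sum_{i\in I}a_i\le L(T)+\sqrt{k|I|}+B.\tag{3}$$
*Then for every $\mathcal D$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$, the output $\hat h$ of Algorithm 1 satisfies*
$$\mathrm R_{\mathcal U}(\hat h;\mathcal D)\le\mathsf{OPT}+C\sqrt{\frac{\mathsf{OPT}\,(k+\Lambda)}n}+C\,\frac{k+B+\Lambda}n .$$

Fix a robust empirical risk minimizer $\mathsf{RERM}$: a map from each finite multiset of examples to a hypothesis in $\mathcal H$ with the fewest robust errors on it. Given a sample, $A$ always denotes a uniformly random subset of its indices, and $h_A$ is the output of $\mathsf{RERM}$ on the examples indexed by $A$. For a sample $T$, put
$$l_i=\Pr[\ell(h_A,e_i)=1\mid i\in A].$$
For every $h\in\mathcal H$,
$$\sum_il_i=2\,\mathbb E\sum_{i\in A}\ell(h_A,e_i)\le2\,\mathbb E\sum_{i\in A}\ell(h,e_i)=\sum_i\ell(h,e_i).$$
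Thus $\sum_il_i\le L(T)$, and (3) follows from
$$\sum_{i\in I}(a_i-l_i)\le\sqrt{k|I|}+B.\tag{4}$$

### 2.2 Partial Concepts and Random Signs

Let $\sigma$ be uniform on $\{\pm1\}^t$. In applications, $\sigma_i=+1$ exactly when $i\in A$. Fix $I\subseteq[t]$ of size $N\ge1$. Vectors are indexed by $I$, and $\langle\sigma,u\rangle=\sum_{i\in I}\sigma_iu_i$.

A finitely-valued random variable $u$ has *cost at most $K$* if some fixed distribution $\nu$ satisfies
$$\Pr[u=u_0\mid\sigma]\le\exp(K)\,\nu(u_0)\quad\text{for all }\sigma,u_0.$$
This is a form of max-information (Dwork et al., 2015). A variable with at most $\exp(K)$ values has cost at most $K$. Applying a fixed function does not increase cost. Costs add for variables that are independent given $\sigma$, in particular when one of them is a function of $\sigma$. The following inequality is standard.

**Lemma 2.** *If $u\in\mathbb R^I$ has cost at most $K$, then $|\mathbb E\langle\sigma,u\rangle|\le\sqrt{2K\,\mathbb E\|u\|_2^2}$.*

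*Proof.* Let $\eta>0$. For a fixed vector $u_0$, we have $\mathbb E\exp(\eta\langle\sigma,u_0\rangle-\eta^2\|u_0\|_2^2/2)\le1$. With $u$ in place of $u_0$, the expectation is therefore at most $\exp(K)$. Apply Jensen's inequality and optimize over $\eta$. Repeat with $-u$. □

A *partial class* is a set $\mathcal P\subseteq\{0,1,*\}^I$. It shatters a set of coordinates if it realizes every $0/1$ pattern on that set, and this defines its VC dimension. A vector $\pi\in\{0,1\}^I$ *contradicts* $p\in\mathcal P$ at $i$ if $p_i=1-\pi_i$. It is a *completion* of $p$ if it contradicts $p$ nowhere. Let $\mathrm{agr}(p,\sigma)$ be the number of $i\in I$ with $(p_i,\sigma_i)\in\{(1,+1),(0,-1)\}$.

**Lemma 3.** *Let $\mathcal P$ have VC dimension at most $k$, where $k\ge1$, and let $p\in\mathcal P$ be any function of $\sigma$.*

*(a) $\mathbb E\,\mathrm{agr}(p,\sigma)\le N/2+C\sqrt{kN}$.*

*(b) Let $\mu$ be the expected number of stars in $p$. There is a random completion $\pi$ of $p$, of cost at most $Ck\log^2(2N)$, with*
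$$\mathbb E\langle\sigma,\pi\rangle\le C\sqrt{kN}+C\log(2N)\sqrt{k\mu}.$$

Part (a) is essentially the Rademacher bound of Zou (2026). Part (b) is a variant that we need for Theorem 2. Both are proved in Appendix B.

## 3 Finite One-Sided Dimension is Sufficient

**Definition 1** (One-Sided Dimension). *The one-sided dimension $g$ of $(\mathcal H,\mathcal U)$ is the largest $k$ for which there are examples $e_i=(x_i,y_i)$ and points $z_i\in\mathcal U(x_i)$, $i\in[k]$, with the following property. For every $J\subseteq[k]$, some $h\in\mathcal H$ is robustly correct on $e_i$ for all $i\in J$ and has $h(z_i)\ne y_i$ for all $i\notin J$.*

Here the points $z_i$ are shattered by $\mathcal H$, and the examples $e_i$ are shattered by the robust loss class. Robustly shattered pairs also satisfy the definition, with $z_i$ a perturbation common to the $i$th pair. Hence
$$r\le g\le\min\{d,V\}.$$

**Example 1.** Let $(\mathcal H_0,\mathcal U_0)$, on a space $\mathcal X_0$, have VC dimension at most $1$ and a robust loss class of infinite VC dimension (Montasser, 2023, Theorem 3.1). Add a feature that the adversary may overwrite: on $\mathcal X_0\times\mathbb N$, set $\mathcal U(x,u)=\mathcal U_0(x)\times\mathbb N$. Let $\mathcal H$ consist of the products $h(x)\psi(u)$, where $h\in\mathcal H_0$ and $\psi:\mathbb N\to\{\pm1\}$ has $\psi(1)=1$. Then $d=V=\infty$. A hypothesis that is robustly correct on $e_1$ must have $\psi\equiv1$, so in Definition 1 the points $z_2,\dots,z_k$ are shattered by $\mathcal H_0$. Thus $g\le2$.

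**Theorem 1.** *Let $g<\infty$. Run Algorithm 1 with $F_S(z)=\mathbb E_A\,h_A(z)$, for any $\mathsf{RERM}$. For every $\mathcal D$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
$$\mathrm R_{\mathcal U}(\hat h;\mathcal D)\le\mathsf{OPT}+C\sqrt{\frac{\mathsf{OPT}\,(g+\Lambda)}n}+C\,\frac{g+\Lambda}n .$$

*Proof.* Fix $T$ and a nonempty $I$. Let $z_i\in\mathcal U(x_i)$ attain the maximum defining $a_i$, so that
$$a_i=\Pr[h_A(z_i)\ne y_i\mid i\notin A].$$
The point $z_i$ depends on $T$ but not on $A$.

For $h\in\mathcal H$, let $p^h_i=1$ if $h$ is robustly correct on $e_i$, let $p^h_i=0$ if $h(z_i)\ne y_i$, and let $p^h_i=*$ otherwise. By Definition 1, this partial class has VC dimension at most $g$. Moreover,
$$\mathbb E\,\mathrm{agr}(p^{h_A},\sigma)=\frac12\sum_{i\in I}(1-l_i+a_i).$$
Lemma 3(a) gives $\sum_{i\in I}(a_i-l_i)\le C\sqrt{(g+1)|I|}$. This is (4) with $k=O(g+1)$ and $B=0$, so Lemma 1 applies. □

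In particular, $m_0=O(g+1)$.

The dimension $g$ is the right one for this kind of learner, much as the graph dimension is for worst-case multiclass ERM (Daniely, Sabato, Ben-David, and Shalev-Shwartz, 2015). A *voting learner* calls $\mathsf{RERM}$ at least once, and only on examples from its sample. It must predict the common label wherever all the returned hypotheses agree. The learner of Theorem 1 is one example.

**Proposition 1.** *For every $(\mathcal H,\mathcal U)$ and integer $2\le k\le g$, there is an $\mathsf{RERM}$ with which every voting learner needs more than $(k-1)/(16\varepsilon)$ examples in the realizable setting, for $\varepsilon\le1/4$ and $\delta<1/2$.*

*Proof.* Take $e_i,z_i$ from Definition 1. On a multiset with support $\{e_i:i\in J\}$, let $\mathsf{RERM}$ return the hypothesis associated with $J$. A voting learner then errs at $z_i$ whenever $e_i$ was not sampled.

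Give $e_1$ mass $1-4\varepsilon$ and spread the rest evenly over $e_2,\dots,e_k$. This distribution is realizable. With at most $(k-1)/(16\varepsilon)$ examples, Markov's inequality shows that with probability at least $1/2$, at least half of $e_2,\dots,e_k$ are not sampled. The robust risk is then at least $2\varepsilon$. □

## 4 Agnostic Learning at the Robust Shattering Rate

**Theorem 2.** *Let $m_{\mathrm p}<\infty$ and $n\ge2$. There is a learner using $3n$ examples such that, for every $\mathcal D$ and $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
$$\mathrm R_{\mathcal U}(\hat h;\mathcal D)\le\mathsf{OPT}+C\sqrt{\frac{\mathsf{OPT}\,(r+\Lambda)}n}+C\,\frac{\sqrt{m_0m_{\mathrm p}}\,\log^2n+\Lambda}n .$$

**High-level Strategy.** We pair each example with a conflicting partner. Where a hypothesis is robustly correct on one member of the pair, its behavior has complexity $r$. All further complexity lies on the *undecided* pairs, where it is robustly correct on neither member.

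If $\mu$ pairs are undecided, an improper learner overfits on them by about $\sqrt{m_0\mu}$. We add a term of weight $\lambda$ to the score that awards half credit on undecided pairs. It gains about $\lambda\mu$ and itself overfits by about $\lambda\sqrt{m_{\mathrm p}\mu}$. Whatever $\mu$ is, the net loss is at most about $m_0/\lambda+\lambda m_{\mathrm p}$. The best choice of $\lambda$ produces the geometric mean.

### 4.1 Certificates

A finite nonempty list of predictors *certifies* an example if at least $3/5$ of its members are robustly correct on it. The majority vote of the list is robustly correct on every certified example. In particular, no list certifies two conflicting examples.

The first lemma is the familiar construction of a compression scheme from a weak learner (David, Moran, and Yehudayoff, 2016; Montasser, 2023, Theorem 3.8). Set $M=\lceil113\ln(4n)\rceil$.

**Lemma 4.** *Let $\mathbb A$ have expected robust risk at most $1/3$, given $m$ examples, on every realizable distribution. Let $Z$ be a nonempty multiset of at most $2n$ examples on which some $h\in\mathcal H$ is robustly correct. Then there are $M$ tuples in $Z^m$ such that the outputs of $\mathbb A$ on them certify every example of $Z$.*

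*Proof.* Every distribution on $Z$ is realizable, so some tuple in $Z^m$ yields robust risk at most $1/3$ under it. By the minimax theorem, there is a distribution over tuples whose output is robustly correct on each $e\in Z$ with probability at least $2/3$. Draw $M$ tuples from it independently. By Hoeffding's inequality, a given $e$ is uncertified with probability at most $\exp(-2M/225)\le1/(4n)$. A union bound finishes the proof. □

Passing from hypotheses to certificates changes the robust shattering dimension by only a constant factor, however long the lists are.

**Lemma 5.** *Fix conflicting pairs $(e_i,e_i')$, $i\in I$. Associate with each list of hypotheses from $\mathcal H$ the partial concept that equals $1$ where $e_i$ is certified, $0$ where $e_i'$ is certified, and $*$ elsewhere. This partial class has VC dimension $O(r+1)$.*

*Proof.* Lists of length one form a partial class of VC dimension at most $r$. Suppose arbitrary lists shatter $N$ coordinates. For each sign pattern on these coordinates, some list agrees with the whole pattern. By averaging, one member of that list agrees with it on at least $3N/5$ coordinates. Lemma 3(a) gives $3N/5\le N/2+C\sqrt{(r+1)N}$, so $N=O(r+1)$. □

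### 4.2 The Score Rule and Its Analysis

For a sample $S$ and an index set $A$, let $Z_A$ be the multiset of examples indexed by $A$ on which $h_A$ is robustly correct. Apply Lemma 4 to $Z_A$ twice, making choices that depend only on this multiset.

- Use a learner attaining $m_0$, and let $f_A$ be the majority vote of the resulting list.
- Use a proper learner attaining $m_{\mathrm p}$, and let $\mathcal C_A\subseteq\mathcal X\times\{\pm1\}$ be the set of *all* examples that the resulting list certifies.

If $Z_A$ is empty, use a fixed list from $\mathcal H$ in both cases. With $\max\emptyset=0$, define
$$\alpha_S^y(z)=\max_{x:\,z\in\mathcal U(x)}\ \Pr_A\big[(x,y)\in\mathcal C_A\big].$$
The maximum exists because these probabilities take finitely many values. Our score rule is
$$F_S(z)=(1-\lambda)\,\mathbb E_Af_A(z)+\lambda\big(\alpha_S^{+1}(z)-\alpha_S^{-1}(z)\big),\qquad\lambda=\sqrt{m_0/m_{\mathrm p}}\in(0,1].\tag{5}$$

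*Proof of Theorem 2.* We run Algorithm 1 with (5). By Lemma 1, it suffices to prove (4) with $k=O(r+1)$ and $B=O(\sqrt{m_0m_{\mathrm p}}\log^2n)$. Fix a sample $T$ of size at most $2n$ and an index set $I$ of size $N\ge1$.

**Choosing Partners.** Let $z_i\in\mathcal U(x_i)$ attain the maximum defining $a_i$. Let $e_i'=(x_i',-y_i)$ attain the maximum defining $\alpha^{-y_i}_{T_{-i}}(z_i)$. Such an example exists because $x_i$ is a candidate. The examples $e_i$ and $e_i'$ conflict, and neither $z_i$ nor $e_i'$ depends on $A$.

Define the following $0/1$-valued functions of $A$:
$$b_i=1[f_A(z_i)=y_i],\qquad c_i=1[e_i\in\mathcal C_A],\qquad c_i'=1[e_i'\in\mathcal C_A],\qquad s_i=1-c_i-c_i'.$$
For $i\in A$, also let $o_i=1-\ell(h_A,e_i)$. If $o_i=1$ then $e_i\in Z_A$, so
$$o_i\le\min\{b_i,c_i\}\qquad(i\in A).\tag{6}$$

We have $\alpha^{y_i}_{T_{-i}}(z_i)\ge\mathbb E[c_i\mid i\notin A]$ and $\alpha^{-y_i}_{T_{-i}}(z_i)=\mathbb E[c_i'\mid i\notin A]$. Since $(1+c_i-c_i')/2=c_i+s_i/2$, it follows that
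$$1-a_i\ge\mathbb E\big[(1-\lambda)b_i+\lambda(c_i+s_i/2)\ \big|\ i\notin A\big].$$
Also $1-l_i=\mathbb E[o_i\mid i\in A]$. Write
$$X_b=\mathbb E\Big[\sum_{I\cap A}o_i-\sum_{I\setminus A}b_i\Big],\qquad X_c=\mathbb E\Big[\sum_{I\cap A}o_i-\sum_{I\setminus A}c_i\Big].$$
Summing over $I$, we obtain
$$\frac12\sum_{i\in I}(a_i-l_i)\le(1-\lambda)X_b+\lambda X_c-\frac\lambda2\,\mathbb E\sum_{I\setminus A}s_i.\tag{7}$$

**Separating the Decided Pairs.** Set
$$\mu_1=\mathbb E\sum_Is_i,\qquad\mu_2=\mathbb E\sum_{I\cap A}(c_i-o_i),\qquad\mu=\mu_1+\mu_2.$$
Both $\mu_1$ and $\mu_2$ are nonnegative. Let $p$ be the partial concept equal to $1$ where $c_i=1$, to $0$ where $c_i'=1$, and to $*$ where $s_i=1$. By Lemma 5, it lies in a fixed partial class of VC dimension $O(r+1)$. By (2), this is $O(m_0)$.

Let $\pi$ be the completion of $p$ given by Lemma 3(b). Then $0\le\pi_i-c_i\le s_i$, and $\pi$ has cost $O(m_0\log^2n)$. By Lemma 4, the vector $b$ takes at most $(2n)^{m_0M}+1$ values, and $(c,c')$ takes at most $(2n)^{m_{\mathrm p}M}+1$ values. Both are functions of $\sigma$. Hence, for one universal constant $C_1$:

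- $(\pi,b)$ has cost at most $K_0=C_1m_0\log^2n$;
- $(\pi,c,c')$ has cost at most $K_{\mathrm p}=C_1m_{\mathrm p}\log^2n$.

Lemma 3(b) also gives
$$G:=\mathbb E\langle\sigma,\pi\rangle\le C\sqrt{(r+1)N}+C\sqrt{K_0\mu}.\tag{8}$$

**The Certificate Term.** Lemma 2, applied to $s$ and to $\pi-c$, gives
$$\mathbb E\sum_{I\setminus A}s_i=\frac{\mu_1-\mathbb E\langle\sigma,s\rangle}2\ge\frac{\mu_1-\sqrt{2K_{\mathrm p}\mu}}2,\tag{9}$$
$$X_c=\mathbb E\langle\sigma,c\rangle-\mu_2\le G+\sqrt{2K_{\mathrm p}\mu}-\mu_2.\tag{10}$$

**The Voting Term.** Let $u_i=\pi_i(1-b_i)\in\{0,1\}$ and $Y=-\mathbb E\langle\sigma,u\rangle$. For $i\in A$, (6) gives $o_i\le\pi_ib_i$. For $i\notin A$, we have $b_i\ge\pi_ib_i$. Therefore
$$X_b\le\mathbb E\langle\sigma,\pi-u\rangle=G+Y.$$
For $i\in A$ we also have $u_i\le\pi_i-o_i\le s_i+(c_i-o_i)$. Thus
$$\mathbb E\|u\|_2^2=2\,\mathbb E\sum_{I\cap A}u_i+Y\le2\mu+Y.$$
Lemma 2 now gives $Y^2\le2K_0(2\mu+Y)$. Solving this inequality,
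$$X_b\le G+2K_0+2\sqrt{K_0\mu}.\tag{11}$$

**Combining the Bounds.** Substitute (8)–(11) into (7), and use $\lambda^2K_{\mathrm p}=K_0$:
$$\frac12\sum_{i\in I}(a_i-l_i)\le C\sqrt{(r+1)N}+2K_0+C\sqrt{K_0\mu}-\frac{\lambda\mu}4.$$
For every $\mu\ge0$, the last three terms sum to at most $O(K_0/\lambda)$. Since $K_0/\lambda=C_1\sqrt{m_0m_{\mathrm p}}\log^2n$, this proves (4). □

Solving for $n$ in Theorems 1 and 2 gives (1).

When $r\ge1$, the agnostic bound matches the lower bound $\Omega((r+\Lambda)/\varepsilon^2)$, up to a universal constant, as soon as $\varepsilon\log^2(m_{\mathrm p}/\varepsilon)\le r/\sqrt{m_0m_{\mathrm p}}$. Theorem 3 shows that in general this threshold can be improved only by logarithmic factors.

**Bounded Perturbation Sets.** If $|\mathcal U(x)|\le k$ for all $x$, with $k\ge2$, then $V=O(d\log k)$ (Attias, Kontorovich, and Mansour, 2022). In this case,
$$\mathcal M^{\rm ag}_{\varepsilon,\delta}=O\left(\frac{r+\Lambda}{\varepsilon^2}+\frac{d\sqrt{\log k}}{\varepsilon}\log^2\frac{d\log (2k)}{\varepsilon}\right).$$

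## 5 The Geometric Mean is Necessary

**Theorem 3.** *For all integers $1\le r\le d\le v$, where $v=\infty$ is also allowed, there are $\mathcal X,\mathcal H,\mathcal U$ with $\dim_{\mathcal U}(\mathcal H)=r$, $\mathrm{vc}(\mathcal H)\le d$ and $V\le v+3$ such that, for all $\varepsilon,\delta$ below a universal constant,*
$$\mathcal M^{\rm ag}_{\varepsilon,\delta}=\Omega\left(\frac{r+\Lambda}{\varepsilon^2}+\min\left\{\frac d{\varepsilon^2},\ \frac{\sqrt{dv}}\varepsilon\right\}\right).$$

These classes have $g\le d$, $m_0=O(d)$ and $m_{\mathrm p}=O(v)$, so the lower bound matches (1) apart from its logarithmic factor. The case $v=\infty$ shows that the dependence on $m_{\mathrm p}$ cannot be removed from Theorem 2.

We embed the problem of estimating $d$ biased coins. A pseudo-cube prevents the embedding from creating robustly shattered sets, a use anticipated by Montasser (2023, Section 4.6). The secret sharing scheme of Shamir (1979) keeps $V$ small.

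A *pseudo-cube* is a finite nonempty set $Q\subseteq\Sigma^N$ such that, for every $q\in Q$ and $j\in[N]$, some member of $Q$ differs from $q$ exactly at coordinate $j$. We use Theorem 2 of Brukhim, Carmon, Dinur, Moran, and Yehudayoff (2022), which rests on a construction of Januszkiewicz and Świątkowski. It gives a class of Natarajan dimension $1$ and infinite DS dimension. Restricting that class to $N$ coordinates yields the following.

**Lemma 6** (Brukhim et al., 2022). *For every $N$ there are a finite alphabet $\Sigma$ and a pseudo-cube $Q\subseteq\Sigma^N$ such that no projection of $Q$ onto two coordinates contains a product of two sets of size two.*

*Proof of Theorem 3.* We first specify a set $E$ of labeled examples, their conflicts, and the *correct set* on which each hypothesis is to be robustly correct. We then realize these data by $\mathcal H$ and $\mathcal U$.

**Examples and Correct Sets.** There is one dummy example. It has no conflicts and belongs to every correct set. Every other example belongs to one of $d$ *blocks*, and every hypothesis carries a vector $\tau\in\{\pm1\}^d$. These examples and hypotheses are divided into disjoint components, with no conflicts between components.

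Component $0$ has one conflicting pair in each of the blocks $1,\dots,r$. For each $\tau$ it has a hypothesis whose correct set contains the example of label $\tau_b$ from pair $b$, for every $b\le r$.

For each integer $w$ with $d\le w\le v$ there is a component $w$. Set $\eta=\frac1{12}\sqrt{d/w}$, and take a multiple $N$ of $d$ with $N\ge6000w/\eta^2$. Let $\beta:[N]\to[d]$ have fibers of equal size, and take $Q$ from Lemma 6. Choose a prime field $\mathbb F$ with more than $N$ elements, large enough to admit an injection $\mathrm{enc}:Q\times\{\pm1\}^d\to\mathbb F$.

- The examples are the tuples $(j,a,u,y)\in[N]\times\Sigma\times\mathbb F\times\{\pm1\}$. Such an example has label $y$ and block $\beta(j)$.
- The conflicts are the pairs $(j,a,u,+1)$, $(j,a',u,-1)$ with $a\ne a'$.
- There is one hypothesis for each $q\in Q$, each $\tau$, and each polynomial $\phi$ over $\mathbb F$ of degree at most $w+2$ with $\phi(0)=\mathrm{enc}(q,\tau)$. Its correct set consists of the dummy and the examples $(j,q_j,\phi(j),\tau_{\beta(j)})$, $j\in[N]$.

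**Realization.** The space $\mathcal X$ has three kinds of points:

- a point $x_e$ for each $e\in E$;
- a shared point $z_{\{e,e'\}}$ for each conflict;
- a private point $z_{e,h}$ for each example $e$ and hypothesis $h$, as in Montasser (2023, Lemma 3.2).

We identify $e$ with $(x_e,y_e)$, where $y_e$ is its label. The set $\mathcal U(x_e)$ consists of $x_e$ and all shared and private points indexed by $e$. Every other point has perturbation set $\mathcal X$.

A hypothesis $h$ labels $x_e$ by $y_e$, and labels every shared point of block $b$ by $\tau_b$. It labels $z_{e,h'}$ by $y_e$, unless $h'=h$ and $e$ is outside the correct set of $h$, in which case it uses $-y_e$. Then $h$ is robustly correct exactly on its correct set, and the conflicts within $E$ are the prescribed ones.

**Dimensions.** All hypotheses agree at each $x_e$, and all but at most one agree at each private point. So a shattered set of size at least two contains only shared points, and at most one from each block. Hence $\mathrm{vc}(\mathcal H)\le d$.

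Distinct hypotheses of component $w$ have distinct polynomials, which agree on at most $w+2$ points. Thus any two distinct correct sets share at most $v+2$ examples besides the dummy. If the loss class shatters $k$ examples, two distinct correct sets share $k-1$ of them, and none of these is the dummy. Hence $V\le v+3$.

Suppose two conflicting pairs are robustly shattered. Then both pairs and the witnessing hypotheses belong to one component. Suppose this is a component $w\ne0$, and let the pairs have indices $j,j'$. If $j=j'$, no correct set contains both the positive example of the first pair and the negative example of the second. If $j\ne j'$, the four witnessing vectors $q$ violate Lemma 6. So only component $0$ shatters more than one pair, and $\dim_{\mathcal U}(\mathcal H)=r$.

The bound $\Omega((r+\Lambda)/\varepsilon^2)$ now follows from Montasser (2023, Theorem 3.11). It remains to prove the other term.

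**Hard Distributions.** Let $\varepsilon\le1/108$, and use the component
$$w=\min\{v,\lfloor d/(108\varepsilon)^2\rfloor\}\ge d.$$
Then $\rho:=9\varepsilon/\eta\le1$. Draw $q$ and $\tau$ uniformly and independently. Draw $\phi$ uniformly subject to $\phi(0)=\mathrm{enc}(q,\tau)$. By polynomial interpolation, the values of $\phi$ at any $w+2$ points of $[N]$ are independent, uniform, and independent of $(q,\tau)$.

The distribution $\mathcal D$ returns the dummy with probability $1-\rho$. Otherwise it draws $j$ uniformly, draws a label $y$ that equals $\tau_{\beta(j)}$ with probability $\frac12+\eta$, and returns $(j,q_j,\phi(j),y)$. The hypothesis $(q,\tau,\phi)$ shows that $\mathsf{OPT}\le\rho(\frac12-\eta)$.

Consider a learner with sample size at most
$$\frac w{4\rho}=\frac{\sqrt{dw}}{432\,\varepsilon}.\tag{12}$$
With probability at least $3/4$, it draws at most $w$ examples other than the dummy. Condition on which draws these are and on their indices, assuming there are at most $w$. This information is independent of $(q,\tau,\phi)$. Let $J$ be the set of sampled indices, and let $\hat h$ be the learner's output.

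**The Risk of the Output.** For $j\notin J$, consider the pairs $(a,y)$ such that $\hat h$ is robustly correct on $(j,a,\phi(j),y)$. No two of these examples conflict, which leaves two cases.

- All have the same label. Call it $t_j$, taking $t_j=1$ if there are none.
- They are exactly $(\hat q_j,+1)$ and $(\hat q_j,-1)$ for one symbol $\hat q_j$. In this case put $t_j=0$.

Both $t_j$ and $\hat q_j$ are functions of the sample and $\phi(j)$. Let $\xi_j=1[\hat q_j=q_j]-\frac12$ if $t_j=0$, and let $\xi_j=0$ otherwise. On test examples of index $j$, the robust accuracy of $\hat h$ is at most $\frac12+\eta t_j\tau_{\beta(j)}+\xi_j$. Therefore
$$\frac{\mathrm R_{\mathcal U}(\hat h;\mathcal D)-\mathsf{OPT}}\rho\ge\eta W-\Xi-\frac w{2N},\tag{13}$$
where
$$W=\frac1N\sum_{j\notin J}(1-t_j\tau_{\beta(j)}),\qquad\Xi=\frac1N\sum_{j\notin J}\xi_j.$$

**Bounding $W$.** Let $k_b$ be the number of sampled examples in block $b$. Given the sample and $\phi(j)$, only the $k_b$ labels in that block carry information about $\tau_b$. The KL divergence between the two possible label distributions is at most $16\eta^2$. Pinsker's inequality therefore gives $\mathbb E[t_j\tau_{\beta(j)}]\le\eta\sqrt{8k_{\beta(j)}}$. Since $\sum_bk_b\le w$,
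$$\mathbb EW\ge1-\frac wN-\eta\sqrt{\frac{8w}d}\ge0.7.$$
As $W\le2$, it follows that $\Pr[W\ge1/4]\ge1/4$.

**Bounding $\Xi$.** For $j\notin J$, let $\nu_j$ be the conditional law of $q_j$ given the coordinates of $q$ in $J\cup[j-1]$. Given all other coordinates, $q_j$ is uniform on at least two symbols. Hence $\nu_j(a)\le1/2$ for every $a$.

Define $\xi_j'$ as $\xi_j$, but with $\nu_j(\hat q_j)$ in place of $\frac12$. Then $\xi_j\le\xi_j'$ and $|\xi_j'|\le1$. For $j'<j$ outside $J$, condition on the following:

- the coordinates of $q$ in $J\cup[j-1]$;
- the sample labels;
- the values of $\phi$ on $J\cup\{j,j'\}$.

The last two items are jointly independent of $q$. So this conditioning determines $\xi'_{j'}$, $t_j$ and $\hat q_j$, while $q_j$ still has law $\nu_j$. Thus $\mathbb E[\xi_j'\xi'_{j'}]=0$, and $\frac1N\sum_{j\notin J}\xi_j'$ has second moment at most $1/N$. Consequently,
$$\Pr[\Xi>\eta/16]\le\frac{256}{\eta^2N}\le\frac1{20}.$$

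**Conclusion.** We have $w/(2N)\le\eta/16$. By (13), with overall probability at least $\frac34(\frac14-\frac1{20})>\frac18$, the excess risk is at least $\rho\eta/8>\varepsilon$. Some fixed $(q,\tau,\phi)$ attains this failure probability. So (12) is a lower bound on the sample complexity for $\delta\le1/8$. By the choice of $w$, it is $\Omega(\min\{d/\varepsilon^2,\sqrt{dv}/\varepsilon\})$. □

## 6 Discussion and Open Directions

Montasser, Hanneke, and Srebro showed that proper and improper robust learning can be very far apart (Montasser, 2023, Chapter 3). Theorems 2 and 3 show that the size of this gap matters even to learners that may be improper. It controls, in the worst case, the accuracy at which the agnostic rate falls to $r/\varepsilon^2$.

We do not know whether the $\log^2$ factor in (1) can be removed. Our results also concern only sample complexity. Both score rules average over all subsets of the sample, and (5) uses $\mathcal U$ at prediction time. It is open whether the guarantee of Theorem 2 can be obtained with few oracle calls, or by a learner that sees $\mathcal U$ only on its training examples.

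## Appendix A Proof of Lemma 1

**Truncation.** Fix $\kappa\in(0,1/4]$, and fix $h^*\in\mathcal H$ with robust risk $R^*\le\mathsf{OPT}+1/n$. Let $\varphi(F,e)=(a(F,e)-\kappa)_+$ and $\Phi(F)=\mathbb E_{e\sim\mathcal D}\,\varphi(F,e)$. Both are convex in $F$. Applying (3) with $I=\{i:a_i>\kappa\}$ gives
$$\sum_{i\le t}\varphi(F_{T_{-i}},e_i)\le\sum_{i\le t}\ell(h^*,e_i)+\frac k{4\kappa}+B.\tag{14}$$

**Averaging over Prefixes.** For adapted variables $X_t\in[0,1]$ with conditional means $\bar X_t$, each of the following holds with probability at least $1-\delta$:
$$\sum X_t\le(1+\kappa)\sum\bar X_t+\frac\Lambda\kappa,\qquad(1-\kappa)\sum\bar X_t\le\sum X_t+\frac\Lambda\kappa.\tag{15}$$
These follow from Markov's inequality, since the conditional mean of $\exp(\pm\kappa X_t)$ is at most $\exp((\pm\kappa+\kappa^2)\bar X_t)$.

Take $X_t=\varphi(F_{S_{t-1}},e_t)$ for $n<t\le2n$. In forward time, the conditional means are $\Phi(F_{S_{t-1}})$. So (15) and convexity give
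$$(1-\kappa)\,n\,\Phi(\bar F)\le\sum_tX_t+\Lambda/\kappa.$$

In backward time, condition on the multiset $S_t$ and on $e_{t+1},\dots,e_{2n}$. This determines $X_{t+1},\dots,X_{2n}$ and leaves $e_t$ uniform in $S_t$. By (14), the backward conditional means sum to at most
$$\sum_{i\le2n}\omega_i\,\ell(h^*,e_i)+\frac k{4\kappa}+B,\qquad\omega_i=\sum_{t=\max\{i,n+1\}}^{2n}\frac1t.$$
Here $\omega_i\le1$ and $\sum_i\omega_i=n$. Apply the first inequality of (15) to the reversed sequence $X_t$, and again to the independent variables $\omega_i\ell(h^*,e_i)$. With probability at least $1-3\delta$,
$$\Phi(\bar F)\le(1+C\kappa)R^*+C\,\frac{k+\Lambda}{\kappa n}+\frac{CB}n.$$

**A Good Threshold Exists.** Draw $\theta$ uniformly from $[-1+2\kappa,1-2\kappa]$. If $h_\theta$ errs robustly on $e=(x,y)$, then $y\theta\ge1-2a(\bar F,e)$. This event has probability at most $\varphi(\bar F,e)/(1-2\kappa)$. Hence some $h_{\theta^*}$ has robust risk $R_0\le\Phi(\bar F)/(1-2\kappa)$.

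Choose $\kappa=\min\{1/4,\sqrt{(k+\Lambda)/(nR^*)}\}$, with $\kappa=1/4$ if $R^*=0$. Then $R_0$ satisfies the bound claimed in the lemma.

**Selecting a Threshold.** Condition on $\bar F$. The positive examples on which $h_\theta$ errs form a finite chain of sets as $\theta$ varies, and so do the negative examples. For either chain, the validation frequencies are jointly distributed as $G_n(u)$. Here $u$ ranges over the masses of the sets, and $G_n$ is the empirical distribution function of $n$ uniform points in $[0,1]$.

For fixed $u_0>0$, with probability $1-O(\delta)$,
$$\sup_{u\le\min\{u_0,1\}}|G_n(u)-u|\le\Delta:=C\left(\sqrt{u_0\Lambda/n}+\Lambda/n\right).$$
To see this, apply Bernstein's inequality to the number of points below $u_0$. Then condition on that number and apply the Dvoretzky–Kiefer–Wolfowitz inequality to those points.

Take $u_0=2R_0+C_2\Lambda/n$, with $C_2$ large enough that $3\Delta<u_0/2$. The validation error of $h_{\theta^*}$ is at most $R_0+2\Delta$. If either error set of $h_\theta$ has mass above $u_0$, its validation error is at least $u_0-\Delta>R_0+2\Delta$, so it is not selected. The selected predictor therefore has robust risk at most $R_0+4\Delta$. Substituting the bound on $R_0$ and rescaling $\delta$ by a constant proves the lemma. □

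## Appendix B Proof of Lemma 3

We need approximate disambiguations, as in Alon, Hanneke, Moran, and Waknine (2026), in a distributional form. The proof weights the shattered-set potential of Alon, Hanneke, Holzman, and Moran (2021).

**Lemma 7.** *Let $\mathcal P\subseteq\{0,1,*\}^I$ have VC dimension at most $k$, where $k\ge1$ is an integer and $|I|=N$. For each integer $j\ge1$ there is a distribution $\nu_j$ on $\{0,1\}^I$ with the following property. For every $p\in\mathcal P$, the vectors contradicting $p$ on at most $2^{-j}N$ coordinates have mass at least $\exp(-\Gamma_j)$, where $\Gamma_j=Ckj^2$.*

*Proof.* Put $\gamma=2^{-j}$ and $\rho=4k/(\gamma N)$. For $\mathcal Q\subseteq\mathcal P$, let $W(\mathcal Q)$ be the sum of $\rho^{|B|}$ over the sets $B$ shattered by $\mathcal Q$. Let $W_i(\mathcal Q)$ be the part of this sum with $i\in B$. For nonempty $\mathcal Q$,
$$1\le W(\mathcal Q)\le\sum_{s\le k}\frac{(4k/\gamma)^s}{s!}\le(11/\gamma)^k,\qquad\sum_iW_i(\mathcal Q)\le kW(\mathcal Q).$$
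Call $i$ *light* if $W_i(\mathcal Q)\le\rho W(\mathcal Q)/2$. All but at most $2k/\rho=\gamma N/2$ coordinates are light.

Let $\mathcal Q^{i,b}=\{p\in\mathcal Q:p_i=b\}$. A set shattered by $\mathcal Q^{i,0}$ or $\mathcal Q^{i,1}$ omits $i$ and is shattered by $\mathcal Q$. If both shatter $B$, then $\mathcal Q$ shatters $B\cup\{i\}$. Thus
$$W(\mathcal Q^{i,0})+W(\mathcal Q^{i,1})\le W(\mathcal Q)+W_i(\mathcal Q)/\rho.$$
Let $\pi_{\mathcal Q}(i)$ be a label $b$ maximizing $W(\mathcal Q^{i,b})$. At a light coordinate, restricting to the other label multiplies $W$ by at most $3/4$.

Define $\nu_j$ by the following process, started at $\mathcal Q=\mathcal P$. With probability $1/2$, stop and output $\pi_{\mathcal Q}$. Otherwise draw $i$ uniformly, replace $\mathcal Q$ by $\mathcal Q^{i,1-\pi_{\mathcal Q}(i)}$, and repeat.

Fix $p$, and suppose that $p\in\mathcal Q$ and that $\pi_{\mathcal Q}$ contradicts $p$ on more than $\gamma N$ coordinates. With probability at least $\gamma/4$, the process continues and draws a light coordinate among these. Such a step retains $p$ and multiplies $W$ by at most $3/4$, so there can be at most $s=k\ln(11/\gamma)/\ln(4/3)$ of them. The process therefore outputs a suitable vector with probability at least $\frac12(\gamma/4)^s\ge\exp(-Ckj^2)$. □

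*Proof of Lemma 3.* Given $\sigma$, draw $\pi_1,\pi_2,\dots$ independently, with $\pi_j$ drawn from $\nu_j$ conditioned on contradicting $p$ on at most $2^{-j}N$ coordinates. Let $\pi_0=0$. Then $\pi_j$ has cost at most $\Gamma_j$. For $j'<j$, Lemma 2 gives
$$\mathbb E\langle\sigma,\pi_j-\pi_{j'}\rangle\le2\sqrt{\Gamma_j\,\mathbb E\|\pi_j-\pi_{j'}\|_1}.\tag{16}$$

*(a)* The claim is trivial if $N\le4k$, so assume $N>4k$. Let $w$ be the completion of $p$ that, at each star, takes the value $0$ if $\sigma_i=+1$ and $1$ if $\sigma_i=-1$. Then
$$\Delta:=\mathbb E\langle\sigma,w\rangle=\mathbb E\,\mathrm{agr}(p,\sigma)-N/2.$$
We may assume $\Delta\ge0$.

At each star, the coordinate's contributions to $\|\pi_j-w\|_1$ and to $\langle\sigma,\pi_j-w\rangle$ are equal. Away from the stars, $\pi_j$ and $w$ differ on at most $2^{-j}N$ coordinates. Hence
$$\|\pi_j-w\|_1\le\langle\sigma,\pi_j-w\rangle+2^{1-j}N.\tag{17}$$

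Let $J\ge1$ be the largest integer with $2^{-J}N\ge\sqrt{kN}$. For $1\le j\le J$, Lemma 2 and (17) give
$$\mathbb E\|\pi_j-w\|_1\le\sqrt{2\Gamma_jN}+2^{1-j}N\le Cj2^{-j}N.$$
Since also $\|\pi_0-w\|_1\le N$, we get $\mathbb E\|\pi_j-\pi_{j-1}\|_1\le Cj2^{-j}N$. By (16),
$$\mathbb E\langle\sigma,\pi_J\rangle\le C\sqrt{kN}\sum_{j\ge1}j^{3/2}2^{-j/2}=O(\sqrt{kN}).$$
Finally, (17) gives $\Delta\le\mathbb E\langle\sigma,\pi_J\rangle+2^{1-J}N=O(\sqrt{kN})$.

*(b)* Now let $J=\lfloor\log_2N\rfloor+1$. Since $2^{-J}N<1$, the vector $\pi=\pi_J$ is a completion of $p$. Its cost is at most $\Gamma_J=O(k\log^2(2N))$.

Let $j_0$ be the least $j\in\{0,\dots,J\}$ with $2^{-j}N\le\mu$, or $J$ if there is none. For $1\le j\le j_0$,
$$\mathbb E\|\pi_j-\pi_{j-1}\|_1\le\mu+3\cdot2^{-j}N\le5\cdot2^{-j}N.$$
Summing (16) over these $j$ gives $\mathbb E\langle\sigma,\pi_{j_0}\rangle=O(\sqrt{kN})$. If $j_0<J$, then $\mathbb E\|\pi_J-\pi_{j_0}\|_1\le2\mu$. One more application of (16) adds at most $2\sqrt{2\Gamma_J\mu}$. □
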